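\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\par\medskip\noindent$\circ$ \textit{#1.}\hspace{1mm}}

\title{Does the transient workload of a L\'evy-driven queue\\ determine the observation epoch?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
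\maketitle

\begin{abstract}
\noindent
A queue with known, non-monotone L\'evy input and known initial level is observed at an independent random epoch $T$. We ask whether the distribution of the observed workload determines the distribution of $T$. For spectrally negative input it does. For spectrally positive input we give a necessary and sufficient condition, and show that it can fail for at most one initial level. Failure does occur: for every prescribed initial level, the M/G/1 queues in which two different epoch distributions produce the same workload distribution are dense among the stable M/G/1 queues. The moments of $T$ behave better. If the input is spectrally one-sided or the queue starts empty, and $\E T^n<\infty$ for some $n\geq2$, then the workload distribution determines the first $n$ moments of $T$. In these queues a Coxian epoch is therefore identified among all epochs.
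\end{abstract}

\section{Introduction}

Let $X=\{X_t\}_{t\geq0}$ be a L\'evy process such that neither $X$ nor $-X$ is a subordinator; this assumption is in force throughout. The workload of the queue with input $X$ and initial level $x\geq0$ is
\[
\Q_t=X_t+\max\Big\{x,\,-\inf_{0\leq s\leq t}X_s\Big\}.
\]
Explicit transient results usually concern $\Q_T$, where $T$ is an \textit{epoch}, by which we mean a finite non-negative random variable independent of $X$. For spectrally one-sided input the law of $\Q_T$ is classical when $T$ is exponential. Starreveld, Bekker and Mandjes \cite{SBM} computed it when $T$ is a sum of independent exponential variables with distinct rates, and hence for the corresponding Coxian laws, which approximate any law on the half line.

Their formulas describe a map from the law of $T$ to the law of $\Q_T$, and we ask whether this map is one-to-one. Suppose that a queue with known input is repeatedly started at level $x$ and inspected after an unrecorded delay. Can the distribution of the delay be recovered from the workloads found? Without reflection the answer is yes, because $\E e^{i\xi X_T}$ is the Laplace transform of $T$ evaluated along a curve. A stable queue, however, gradually forgets how long it has been running, and it is not clear how much is lost.

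Our main contribution is an answer for both classes of one-sided input. With spectrally negative input the map is always one-to-one. With spectrally positive input it fails to be so exactly when one explicit function has a meromorphic continuation of bounded type to the left half-plane. For a given input this happens for at most one value of $x$, and it never happens if the queue is overloaded, or if the jumps are light-tailed or have a completely monotone density. One might then expect that it never happens at all. We show instead that, for each $x$, it happens for a dense set of stable M/G/1 queues. The loss of information has a precise limit: for one-sided input, and for arbitrary input when $x=0$, an epoch with finite moments of all orders can only be confused with epochs that have the same moments. The case $x=0$ is also a statement about $\sup_{s\leq T}X_s$, which has the law of $\Q_T$.

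All the uniqueness proofs rest on one mechanism. If two epochs give the same workload law, then the formula for an exponential epoch with rate $q$ continues meromorphically to $\Re q<0$. If their moments differ, it is meromorphic at $q=0$ as well. We then show that the formula always has a real singularity that is not a pole. The counterexamples exploit the only remaining possibility: we construct service times for which that singularity is an accumulation point of poles at the origin.

For the process without reflection, identifiability goes back to Teicher's work on mixtures of additively closed families \cite{Tei}. The closest earlier work that we know of is by Belomestny and Schoenmakers \cite{BS}, who estimate the density of $T$ from samples of $X_T$. Their Brownian results also cover driftless reflected Brownian motion started at zero, which is the modulus of a Brownian motion. The opposite problem, in which the epochs are known and the process is not, has received more attention; see \cite{RBM} for L\'evy-driven queues, \cite{CHO} for diffusions, and \cite{CD,Kwa} for the recovery of a random walk from one Wiener--Hopf factor. Our criterion is modelled on the description of the non-cyclic vectors of the backward shift by Douglas, Shapiro and Shields \cite{DSS}. Other borrowed techniques are credited where they are used.

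Section~\ref{sec:pre} fixes the notation and lists the known results that we need. The theorems are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:proofs} is devoted to the proofs, and Section~\ref{sec:concl} to the questions that remain.

\section{Model, Notation, and Preliminaries}\label{sec:pre}

We write $\C_+$ and $\C_-$ for the open right and left half-planes, and $\|\cdot\|$ for the total variation norm. The letters $c$ and $C$ denote positive constants that may change from line to line. Put $\mu_t:=\Pb_x(\Q_t\in\cdot\,)$. For a finite complex measure $\nu$ on $[0,\infty)$ define
\[
\M\nu:=\int\mu_t\,\nu(\dd t),\qquad \hat\nu(q):=\int e^{qt}\,\nu(\dd t)\quad(\Re q\leq0).
\]
Functions are identified with the measures of which they are the densities. We call $\nu$ \textit{invisible} if $\M\nu=0$. An invisible measure has total mass zero, and its real and imaginary parts are invisible. By the Markov property, so is its convolution with any finite measure on $[0,\infty)$.

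\begin{definition}
An epoch $T$ is \emph{identified} at level $x$ if every epoch $T'$ with $\Pb_x(\Q_{T'}\in\cdot\,)=\Pb_x(\Q_T\in\cdot\,)$ has the law of $T$. The level $x$ is \emph{ambiguous} if some epoch is not identified at $x$.
\end{definition}

By the Jordan decomposition, $x$ is ambiguous if and only if there is a non-zero invisible measure. Our main tool is the measure-valued analytic function
\[
R(q):=\int_0^\infty e^{-qt}\mu_t\,\dd t\quad(q\in\C_+),\qquad\text{with}\quad R(q,\alpha):=\int e^{-\alpha y}R(q)(\dd y)\quad(\alpha\geq0).
\]
For $q>0$, the measure $qR(q)$ is the workload law at an exponential epoch with rate $q$.

\subsection{Spectrally positive L\'evy processes}\label{subs:pos}

We write $X\in\mathscr S_+$ if $X$ has no negative jumps. The exponent $\phi(s):=\log\E e^{-sX_1}$ is analytic in $\C_+$ and continuous on its closure. On $(0,\infty)$ it is strictly convex, tends to infinity, and has a concave derivative. The L\'evy--Khintchine formula also gives
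\begin{equation}\label{eq:rephi}
\Re\phi'(s)\geq\phi'(\Re s),\qquad s\in\C_+.
\end{equation}
The right inverse $\psi$ of $\phi$ is the exponent of a possibly killed subordinator \cite[Ch.~VII]{Ber}:
\[
\psi(q)=\psi(0)+d_\psi q+\int_0^\infty(1-e^{-qt})\,\Pi_\psi(\dd t).
\]
Here $\Pi_\psi\neq0$, and $\psi(0)=0$ if and only if $\E X_1\leq0$. The identity $\phi(\psi(q))=q$ holds for $\Re q\geq0$. Put
\[
\Lambda:=\Big\{iy:\ y\in\R,\ \int_0^\infty(1-\cos yt)\,\Pi_\psi(\dd t)=0\Big\}.
\]
This is a discrete subgroup of $i\R$, equal to $\{0\}$ unless $\Pi_\psi$ lives on a lattice. If $iy\notin\Lambda$, then $\Re\psi(iy)>\psi(0)$, so $\phi'(\psi(iy))\neq0$ by \eqref{eq:rephi}. Hence $\psi$ continues analytically across $i\R\setminus\Lambda$ as a local inverse of $\phi$.

\begin{theorem}[\cite{KBM}; see also {\cite[Ch.~4]{DM}}]\label{thm:known+}
Let $X\in\mathscr S_+$ and $h_x(q):=e^{-x\psi(q)}/\psi(q)$. For $q\in\C_+$ and $\alpha\geq0$,
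\[
(q-\phi(\alpha))\,R(q,\alpha)=e^{-\alpha x}-\alpha h_x(q).
\]
\end{theorem}

\subsection{Spectrally negative and two-sided L\'evy processes}

We write $X\in\mathscr S_-$ if $X$ has no positive jumps. In that case $\Psi$ denotes the right inverse of $\beta\mapsto\log\E e^{\beta X_1}$, which is strictly increasing, and $Z^{(q)}\geq1$ denotes the second scale function.

\begin{theorem}[\cite{Pis}; see also {\cite[Ch.~4]{DM}}]\label{thm:known-}
Let $X\in\mathscr S_-$. For $q>0$ and $y\geq x$,
\[
qR(q)\big((y,\infty)\big)=Z^{(q)}(x)\,e^{-\Psi(q)y}.
\]
\end{theorem}

For general input and an empty start we use the Wiener--Hopf factor of the supremum.

\begin{theorem}[{\cite[Ch.~VI]{Ber}}]\label{thm:known0}
Let $x=0$. For $q>0$ and $\alpha\geq0$,
\[
qR(q,\alpha)=\exp\Big(-\int_0^\infty\frac{e^{-qt}}{t}\,\E\big(1-e^{-\alpha X_t^+}\big)\,\dd t\Big).
\]
\end{theorem}

\subsection{Facts from function theory}

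A meromorphic function on $\C_-$ is of \textit{bounded type} if it is a quotient of two bounded analytic functions. It belongs to the \textit{Smirnov class} if the denominator can be chosen outer. We use the following standard facts; see \cite[Ch.~II]{Wid} for the first and \cite[Ch.~II]{Gar} for the last two.

\begin{itemize}
\item[(F1)] (Landau.) If the Laplace transform of a non-negative measure on $[0,\infty)$ has a finite abscissa of convergence, then it has no analytic continuation through that real point.
\item[(F2)] A closed subset of $\C$ of zero length disconnects no domain, and is removable for bounded analytic functions (Painlev\'e).
\item[(F3)] The Hardy space $H^2(\C_-)$ consists of the functions $\hat g$ with $g\in L^2[0,\infty)$. It also consists of the Smirnov class functions with square-integrable boundary values.
\item[(F4)] A function $F\not\equiv0$ of bounded type has an inner denominator $\Theta$, for which $\Theta F$ is in the Smirnov class. The zeros of $\Theta$ are the poles of $F$. Its singular measure vanishes on every interval across which $F$ continues analytically without zeros. Let $\omega$ be the sum of this measure, suitably normalized, and of a mass $2|\Re\zeta|$ at each zero $\zeta$. Then $\int(1+|\zeta|^2)^{-1}\omega(\dd\zeta)<\infty$. At points $iy$ outside the support of $\omega$, the function $\Theta$ is analytic and $|\Theta'(iy)|=a+\int|iy-\zeta|^{-2}\omega(\dd\zeta)$, with a constant $a\geq0$.
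\end{itemize}

\section{Main Results}\label{sec:main}

We treat the two one-sided cases first, and then turn to the moments of the epoch and to two-sided input.

\subsection{Spectrally positive case}

A short computation, which is not used in the proofs, shows how information could be lost. Suppose that $h_x(q)=\sum_kc_k/(q+a_k)$ with $a_k\geq0$ and $\sum_k|c_k|<\infty$. For $\alpha>\psi(0)$ we have $e^{-\alpha x}=\alpha h_x(\phi(\alpha))$, so Thm.~\ref{thm:known+} gives, for every epoch $T$,
\[
\E_xe^{-\alpha\Q_T}=\sum_k\frac{\alpha c_k}{\phi(\alpha)+a_k}\,\E e^{-a_kT}.
\]
The workload would then depend on $T$ only through the numbers $\E e^{-a_kT}$, and if $\sum_ka_k<\infty$ these do not always determine its law. The first theorem says that a continuation of $h_x$ of this general kind is the only source of ambiguity.

\begin{theorem}\label{thm:pos}
Let $X\in\mathscr S_+$.
\begin{enumerate}
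\item[(a)] A level $x\geq0$ is ambiguous if and only if $h_x$ extends to a meromorphic function on $\C\setminus\Lambda$ that is of bounded type in $\C_-$.
\item[(b)] At most one level is ambiguous.
\item[(c)] No level is ambiguous if $\E X_1>0$, or if $\E e^{\beta X_1}<\infty$ for some $\beta>0$, or if the L\'evy measure of $X$ has a completely monotone density.
\end{enumerate}
\end{theorem}

The function $\psi$ is an inverse function, and in the familiar examples it has branch points. It is therefore not evident that any queue meets the condition in (a). To state that many do, we consider M/G/1 queues with arrival rate $\lambda$, service time density $b$ and unit service speed, so that
\[
\phi(s)=s-\lambda+\lambda\int_0^\infty e^{-sy}b(y)\,\dd y.
\]

\begin{definition}
The class $\mathscr B$ consists of the finite mixtures $b_0$ of Erlang densities and bounded completely monotone probability densities that satisfy $\inf_{y>0}b_0(y)\exp(y^{1/4})>0$.
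\end{definition}

\begin{theorem}\label{thm:ex}
Let $x\geq0$, $\lambda>0$ and $\varepsilon\in(0,1)$, and let $b_0\in\mathscr B$ satisfy $\lambda\int_0^\infty yb_0(y)\dd y<1$. There is a probability density $b$, with the same integer moments as $b_0$ and with
\begin{equation}\label{eq:close}
\Big|\frac{b(y)}{b_0(y)}-1\Big|\leq\varepsilon\exp(-y^{1/4}),\qquad y>0,
\end{equation}
such that $x$ is ambiguous for the M/G/1 queue with arrival rate $\lambda$ and service time density $b$.

More precisely, in this queue an epoch is not identified at $x$ whenever it has a density that, for some $\gamma<1/2$, is at least $\exp(-t^\gamma)$ for all large $t$.
\end{theorem}

Finite Erlang mixtures are dense, in the Wasserstein distance $W_1$, among the laws on $[0,\infty)$ with finite mean. Mixing in a small multiple of the completely monotone density $\exp(-y^{1/4})/24$ puts them in $\mathscr B$. This gives the following consequence.

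\begin{corollary}
Fix $x\geq0$ and $\lambda>0$. Among the service time laws with mean less than $1/\lambda$, those that have finite moments of all orders and make $x$ ambiguous are $W_1$-dense.
\end{corollary}

\subsection{Spectrally negative case}

In Thm.~\ref{thm:known+} the function $h_x$ enters linearly, so a single measure $\nu$ can cancel all of its poles. In Thm.~\ref{thm:known-} all powers of $e^{-\Psi}$ appear as $y$ varies, and this rules out such a cancellation.

\begin{theorem}\label{thm:neg}
If $X\in\mathscr S_-$, then no level is ambiguous.
\end{theorem}

\subsection{Moments of the epoch, and two-sided input}

The next result also applies at an ambiguous level. It assumes nothing about the moments of $T'$ or about the stability of the queue.

\begin{theorem}\label{thm:mom}
Suppose that $X\in\mathscr S_+\cup\mathscr S_-$, or that $x=0$. Let $T$ and $T'$ be epochs such that $\Q_T$ and $\Q_{T'}$ have the same law under $\Pb_x$. If $\E T^n<\infty$ for an integer $n\geq2$, then $\E (T')^k=\E T^k$ for $k=1,\ldots,n$.
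\end{theorem}

\begin{corollary}\label{cor:det}
Suppose that $X\in\mathscr S_+\cup\mathscr S_-$, or that $x=0$. Every epoch whose law is determined among the laws on $[0,\infty)$ by its (finite) moments is identified at $x$.
\end{corollary}

By Hardy's criterion, the corollary applies whenever $\E e^{c\sqrt T}<\infty$ for some $c>0$. For two-sided input we also have a condition under which all epochs are identified.

\begin{theorem}\label{thm:two}
If $\E e^{\beta X_1}<1$ for some $\beta\in\R$, then the level $0$ is not ambiguous.
\end{theorem}

\section{Examples}\label{sec:ex}

\step{Sums of exponential variables}
Corollary~\ref{cor:det} covers deterministic and Coxian epochs. In particular, for one-sided input the law of $\Q_{T_1+\cdots+T_n}$ computed in \cite{SBM} determines $n$ and the rates $q_1,\ldots,q_n$ up to their order, and no other epoch distribution produces it. The Brownian and Gamma inputs used in the numerical part of \cite{SBM} have exponential moments, so for these inputs every epoch is identified at every level.

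\step{Pareto service times}
Let $b_0(y)=\beta(1+y)^{-\beta-1}$ with $\beta>1+\lambda$. This density is completely monotone, so the queue has no ambiguous level. It also belongs to $\mathscr B$. Any chosen level can thus be made ambiguous by a perturbation that has arbitrarily small relative size and changes neither the load nor the tail asymptotics. Hence ambiguity cannot be characterized in terms of the load and these asymptotics.

\step{Weibull epochs}
Let $\Pb(T>t)=\exp(-t^k)$. If $k\geq1/2$, then $T$ is identified at every level in every one-sided queue. If $k<1/2$, then it is not identified at $x$ in the queues of Thm.~\ref{thm:ex}, and neither are lognormal or Pareto epochs. The bound $1/2$ in that theorem is therefore sharp. Watching such a queue after the inspection does not help: by the Markov property, the processes $\{\Q_{T+r}\}_{r\geq0}$ and $\{\Q_{T'+r}\}_{r\geq0}$ have the same law as soon as $\Q_T$ and $\Q_{T'}$ do.

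\section{Proofs}\label{sec:proofs}

We begin with three lemmas that hold for any input. The uniqueness results follow, and the construction for Thm.~\ref{thm:ex} comes last.

\subsection{Continuation of the resolvent}

The first lemma uses the classical device of continuing a transform by inversion in a quotient algebra; see \cite{Dom}.

\begin{lemma}\label{lem:cont}
Let $\nu\neq0$ be invisible, and put $\N:=\{q:\Re q\leq0,\ \hat\nu(q)=0\}$. Then $\N$ is closed and has zero length, and $R$ extends analytically, in total variation norm, to the connected set $\C\setminus\N$. For $q\in\C_-\setminus\N$,
\begin{equation}\label{eq:left}
\hat\nu(q)R(q)=\M k_q,\qquad k_q(r):=\int_{(r,\infty)}e^{q(t-r)}\nu(\dd t),\qquad \|k_q\|\leq\frac{\|\nu\|}{|\Re q|}.
\end{equation}
In particular, $R$ is meromorphic in $\C_-$.
\end{lemma}

\begin{proof}
The function $\hat\nu$ is bounded, continuous, analytic in $\C_-$, and not identically zero. Hence $\N$ is closed, countable in $\C_-$, and of measure zero on $i\R$. Connectedness follows from (F2).

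Consider the convolution algebra $\mathcal A=\C\delta_0\oplus L^1[0,\infty)$. Its characters are $m\mapsto m(\{0\})$ and $m\mapsto\hat m(z)$ with $\Re z\leq0$. The invisible elements form a closed proper ideal $\mathcal I$, and $\M$ defines a bounded linear map on $\mathcal A/\mathcal I$. Write $e_q(t)=e^{-qt}$ and $u_q=\delta_0+(q-1)e_1$, so that
\[
u_q(\{0\})=1,\qquad \hat u_q(z)=\frac{q-z}{1-z}.
\]
Since $\nu*e_1\in\mathcal I$, the character at $z$ can vanish on $\mathcal I$ only if $z\in\N$. So $u_q$ is invertible in $\mathcal A/\mathcal I$ for $q\notin\N$, and $q\mapsto\M(e_1*u_q^{-1})$ is analytic on $\C\setminus\N$. For $q\in\C_+$ we have $e_q*u_q=e_1$, so this function extends $R$.

For $q\in\C_-$, Fubini's theorem gives the bound on $\|k_q\|$ and $\hat k_q(z)=(\hat\nu(q)-\hat\nu(z))/(q-z)$. Hence $k_q*u_q=\hat\nu(q)e_1-\nu*e_1$. The last term lies in $\mathcal I$, and \eqref{eq:left} follows.
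\end{proof}

\begin{lemma}\label{lem:pole}
Let $F$ be analytic in a punctured disc around $0$, with values in a Banach space. If $\|F(q)\|\leq C|q|^{-n}/|\Re q|$ there, for some $n\geq0$, then $F$ has at most a pole at $0$.
\end{lemma}

\begin{proof}
Let $F(q)=\sum_jF_jq^j$. We use Carleman's factor $1+q^2/r^2$, whose modulus on $|q|=r$ is $2|\Re q|/r$. Cauchy's estimate for $(1+q^2/r^2)F(q)$ yields $\|r^2F_j+F_{j-2}\|\leq2Cr^{1-n-j}$. Letting $r\downarrow0$ gives $F_{j-2}=0$ for $j\leq-n$.
\end{proof}

The use of Fatou's lemma in the next proof is familiar from Linnik's theorem on characteristic functions that agree along a null sequence \cite{LO}.

\begin{lemma}\label{lem:mom}
Let $\Q_T$ and $\Q_{T'}$ have the same law, and let $\E T^n<\infty$ with $n\geq2$. Suppose that the first $n$ moments of $T$ and $T'$ are not all equal. Then the continuation of $R$ obtained from $\nu=\Pb(T'\in\cdot\,)-\Pb(T\in\cdot\,)$ is meromorphic in a neighborhood of $0$.
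\end{lemma}

\begin{proof}
We show that
\begin{equation}\label{eq:lower}
|\hat\nu(-a)|\geq c|a|^n\qquad\text{for all small }a=\sigma+i\tau\text{ with }\sigma\geq0.
\end{equation}
Then $0$ is isolated in $\N$, and Lemma~\ref{lem:pole} applies, by \eqref{eq:left} in $\C_-$ and by $\|R(q)\|\leq1/\Re q$ in $\C_+$.

Let $k\leq n$ be the first order at which the moments differ. If $\E(T')^k<\infty$, then \eqref{eq:lower} follows from Taylor's formula. Suppose next that $\E(T')^k=\infty$ and $k\geq2$. We have
\[
\hat\nu(-a)=(-a)^k\big(\E\rho(a,T')-\E\rho(a,T)\big),\qquad \rho(a,t):=\int_0^te^{-au}\frac{(t-u)^{k-1}}{(k-1)!}\,\dd u.
\]
The function $u\mapsto e^{-\sigma u}((t-u)^+)^{k-1}$ is convex and decreases to zero, so its cosine transform is non-negative. Thus $\Re\rho\geq0$. Moreover, $|\rho(a,t)|\leq t^k/k!$, and $\rho(a,t)\to t^k/k!$ as $a\to0$. By Fatou's lemma $\Re\E\rho(a,T')\to\infty$, while $\E\rho(a,T)$ stays bounded. This gives \eqref{eq:lower}.

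Finally, suppose that $\E T'=\infty$. The non-negative quantity $1-e^{-\sigma t}\cos\tau t$ is at most $\sigma t+\tau^2t^2$, and for $|a|t\leq1$ it is at least $(\sigma t+\tau^2t^2)/8$. Therefore
\[
-\Re\hat\nu(-a)\geq(\sigma+\tau^2)\Big(\tfrac18\,\E\big[\min\{T',(T')^2\};\,|a|T'\leq1\big]-\E T-\E T^2\Big).
\]
The last factor tends to infinity as $a\to0$, and $\sigma+\tau^2\geq|a|^2$ for small $a$. So \eqref{eq:lower} holds again.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}

In this subsection $X\in\mathscr S_+$. We first work out what a continuation of $h_x$ implies for the input.

\begin{lemma}\label{lem:sing}
Suppose that $h_x$ extends meromorphically to $\C\setminus\Lambda$. Then the extension is not meromorphic at $0$. Moreover, $\E X_1\leq0$, $\E e^{\beta X_1}=\infty$ for all $\beta>0$, and the L\'evy measure has no completely monotone density.
\end{lemma}

\begin{proof}
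Put $J=1/h_x$ and $\eta=\sup\{\beta\geq0:\E e^{\beta X_1}<\infty\}$. By symmetry, $J$ is real on $\R\setminus\{0\}$ away from its poles. The identity
\begin{equation}\label{eq:J}
J(\phi(s))=se^{xs}
\end{equation}
holds for $s>\psi(0)$. It extends to the half-plane $\Re s>-\eta$, with the discrete set $\phi^{-1}(\Lambda)$ removed. If $\eta<\infty$, then $\phi$ has no analytic continuation through $-\eta$; this follows from (F1), as $\E[e^{-sX_1};X_1<0]$ is entire. If $\eta=\infty$, then $\phi(s)\to\infty$ as $s\to-\infty$, because $\Pb(X_1>0)>0$. In either case
\[
s_0:=\inf\{s>-\eta:\phi'(s)>0\}\qquad\text{and}\qquad q_0:=\phi(s_0+)=\inf_{s>-\eta}\phi(s)\leq0
\]
are finite.

\step{The function $J$ is not meromorphic at $q_0$}
Suppose that it is. Letting $s\downarrow s_0$ in \eqref{eq:J} shows that $J$ is then analytic at $q_0$. Write
\[
J(q)-J(q_0)=\pm u(q)^m,\qquad se^{xs}-s_0e^{xs_0}=\pm v(s)^l,
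\]
where $u$ and $v$ are real analytic, vanish at $q_0$ and $s_0$ respectively, and have positive derivatives there. Here $l=1$, unless $x>0$ and $s_0=-1/x$, in which case $l=2$. By \eqref{eq:J}, $u(\phi(s))=v(s)^{l/m}$ just to the right of $s_0$. Convexity gives $\phi(s)-q_0=O(s-s_0)$, so $l/m\geq1$, and hence $l/m\in\{1,2\}$.

It follows that $\phi$ continues analytically through $s_0$. Thus $s_0>-\eta$ and $\phi'(s_0)=0$, which forces $l=2$ and $m=1$. So $s_0=-1/x$, and $\phi(s)=J^{-1}(se^{xs})$ near $s_0$.

For $s<s_0$, let $\iota(s)$ be the point of $(s_0,0)$ at which $z\mapsto ze^{xz}$ takes the value $se^{xs}$. The function $\phi\circ\iota$ is real analytic and negative on $(-\infty,s_0)$. It agrees with $\phi$ near $s_0$, and therefore on $(-\eta,s_0)$. If $\eta<\infty$, this continues $\phi$ through $-\eta$. If $\eta=\infty$, it shows that $\phi$ stays negative as $s\to-\infty$. Both are impossible.

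\step{Load and exponential moments}
As $J$ is meromorphic at every negative point, $q_0=0$. This proves the first assertion, and shows that $\phi\geq0$ on $(-\eta,\infty)$, whence $\E X_1\leq0$. If $\eta>0$, then $\phi$ takes the same positive value at two points $s_1<0<s_2$, contrary to \eqref{eq:J}. So $\eta=0$.

\step{Completely monotone densities}
Suppose that the L\'evy density is $\int e^{-ay}\varrho(\dd a)$. Then $\phi''(s)$ is a constant plus $2\int(a+s)^{-3}\varrho(\dd a)$. So $\phi$ extends analytically to $\C\setminus(-\infty,0]$, and \eqref{eq:J} holds there outside a discrete set.

By \eqref{eq:rephi}, $\Re\phi'>0$ in $\C_+$, so $\Im\phi>0$ in the open first quadrant. If $\Im\phi$ were non-negative in the whole upper half-plane, Nevanlinna's representation would make $\phi$ concave on $(0,\infty)$. Hence the harmonic function $\Im\phi$ changes sign, and vanishes on some arc in the upper half-plane. By \eqref{eq:J}, $se^{xs}$ is real on that arc.

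For $x=0$ this is absurd. For $x>0$ the arc lies on one of the analytic curves
\[
s=-v\cot(xv)+iv,\qquad k\pi<xv<(k+1)\pi,\qquad k=0,1,\ldots,
\]
so $\Im\phi$ vanishes on that entire curve. Each of these curves enters the open first quadrant, which is a contradiction.
\end{proof}

To bring in Hardy spaces we need a square-integrable functional of the workload. For $p>1$ put
\[
\chi_p(y):=\frac{p}{\psi(p)}e^{-\psi(p)y}-\frac{1}{\psi(1)}e^{-\psi(1)y},\qquad f_p(t):=\E_x\chi_p(\Q_t),
\]
and let $f_p(t)=0$ for $t<0$. By Thm.~\ref{thm:known+}, the Laplace transform of $f_p$ is
\begin{equation}\label{eq:fp}
\int\chi_p\,\dd R(q)=\frac{p\,h_x(p)}{q-p}-\frac{h_x(1)}{q-1}-\frac{(p-1)\,q\,h_x(q)}{(q-p)(q-1)}.
\end{equation}
We have $|qh_x(q)|\leq|q/\psi(q)|\leq C(1+|q|)$ in $\C_+$. This is clear if $\psi(0)>0$ or $|\psi(q)|\geq1$. Otherwise $\E|X_1|<\infty$, and $|q|=|\phi(\psi(q))|\leq C|\psi(q)|$. So \eqref{eq:fp}, which is analytic in $\C_+$, is bounded there by $C/(1+|q|)$. By the Paley--Wiener theorem, $f_p\in L^2$.

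\begin{lemma}\label{lem:suff}
Let $\E X_1\leq0$, and let $\nu$ be a finite complex measure on $[0,\infty)$ with total mass zero. If $\hat\nu h_x$ agrees almost everywhere on $i\R$ with the boundary values of a Smirnov class function on $\C_-$, then $\nu$ is invisible.
\end{lemma}

\begin{proof}
The function $g(r)=\int f_p(t+r)\nu(\dd t)$ is in $L^2(\R)$. Its Fourier transform $\int e^{-qr}g(r)\dd r$, $q\in i\R$, is $\hat\nu(q)$ times \eqref{eq:fp}. By the hypothesis and (F3), this is the boundary function of an element of $H^2(\C_-)$. So $g=0$ almost everywhere on $(0,\infty)$, and $g(0)=0$ by right-continuity.

Let $m(\alpha)$ be the Laplace transform of $\M\nu$. The equations $g(0)=0$, for all $p>1$, say that $m(\alpha)\phi(\alpha)/\alpha$ is constant for $\alpha>\psi(1)$. By analyticity it is constant for $\alpha>0$. As $\alpha\downarrow0$, we have $m(\alpha)\to0$, and $\phi(\alpha)/\alpha$ stays bounded. The constant is therefore zero, and $\M\nu=0$.
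\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Part (c) follows from part (a) and Lemma~\ref{lem:sing}.

\step{Necessity in (a)}
Let $\nu\neq0$ be invisible. By Thm.~\ref{thm:known+} and Lemma~\ref{lem:cont}, the formula
\begin{equation}\label{eq:hR}
h_x(q)=e^{-x}-(q-\phi(1))R(q,1)
\end{equation}
extends $h_x$ to $\C\setminus\N$, meromorphically in $\C_-$. Near a point of $i\R\setminus\Lambda$ this extension agrees, by (F2), with the analytic continuation from Section~\ref{subs:pos}. So $h_x$ is meromorphic on $\C\setminus\Lambda$, and \eqref{eq:fp} remains valid in $\C_-$. There \eqref{eq:left} gives
\[
\hat\nu(q)\int\chi_2\,\dd R(q)=\int_0^\infty k_q(r)f_2(r)\,\dd r=\int_0^\infty e^{qu}\Big(\int f_2(t-u)\,\nu(\dd t)\Big)\dd u.
\]
The inner integral is square-integrable in $u$, so this function is in $H^2(\C_-)$. Solving \eqref{eq:fp} for $h_x$ shows that $h_x$ is of bounded type.

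\step{Sufficiency in (a)}
By Lemma~\ref{lem:sing}, $\E X_1\leq0$. Let $\Theta$ be the inner denominator of $h_x$, and let $\omega$ be as in (F4). We need a multiple of $\Theta$ that is the transform of an integrable function.

By \eqref{eq:rephi}, $\Re\phi'>0$ on the convex set $\C_+$, so $\phi$ is injective there. By \eqref{eq:J}, $h_x$ is analytic and free of zeros on $\phi(\C_+)$. For $iy\notin\Lambda$ put $\delta(y)=\min\{1,\Re\psi(iy)\}>0$. Since $\phi'$ is non-negative, increasing and concave,
\[
|\phi'(\psi(iy))|\geq\phi'(\delta(y))\geq\delta(y)\phi'(1).
\]
We apply Koebe's one-quarter theorem to the disc with center $\psi(iy)$ and radius $\delta(y)$. It shows that $\phi(\C_+)$ contains the disc with center $iy$ and radius $\phi'(1)\delta(y)^2/4$. The latter disc thus has no $\omega$-mass. Using $1+|\zeta|^2\leq2(1+y^2)+2|iy-\zeta|^2$ in (F4), we obtain
\[
|\Theta'(iy)|\leq C(1+y^2)\,\delta(y)^{-4}.
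\]

Let $\varpi$ be the normalized restriction of $\Pi_\psi$ to a compact subset of $(0,\infty)$ of positive mass. Then $|1-\hat\varpi(iy)|^2\leq2\int(1-\cos yt)\varpi(\dd t)\leq C\delta(y)$. Define
\[
V(q):=\Theta(q)\,(1-\hat\varpi(q))^8\,(1-q)^{-3}.
\]
This is a non-zero element of $H^2(\C_-)$, so $V=\hat g$ with $g\in L^2[0,\infty)$. Its boundary function is continuous and vanishes on $\Lambda$. Outside $\Lambda$ it is differentiable, with $|V'(iy)|\leq C/(1+|y|)$. Hence $tg(t)\in L^2$, so that $g\in L^1$ and $\int g=V(0)=0$. As $Vh_x$ is in the Smirnov class, $g$ is invisible by Lemma~\ref{lem:suff}.

\step{Part (b)}
Suppose that $x_1<x_2$ are both ambiguous, and put $U=h_{x_2}/h_{x_1}$. In $\C_+$ we have
\[
U=e^{-(x_2-x_1)\psi},\qquad \psi'=-\frac{U'}{(x_2-x_1)U},\qquad \frac1\psi=-x_1-\frac{h_{x_1}'}{h_{x_1}\psi'}.
\]
The last two formulas extend $\psi$ meromorphically to $\C\setminus\Lambda$, and the first one persists. A pole of $\psi$ would be an essential singularity of $U$, so $\psi$ is analytic on $\C\setminus\Lambda$.

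In $\C_-$, the function $U$ is of bounded type and has no zeros or poles. Hence $\Re\psi$ is a difference of two positive harmonic functions there. The Herglotz representation then gives $|\psi(q)|\leq C/|\Re q|$ for $q\in\C_-$ with $|q|\leq1$. As $\psi$ is bounded near $0$ in $\C_+$, Lemma~\ref{lem:pole} shows that its singularity at $0$ is at most a pole, and hence removable. Then $h_{x_1}$ is meromorphic at $0$, contrary to Lemma~\ref{lem:sing}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}}

We bound a continued function by bounding all of its powers, an idea that is also used in \cite{Kwa}.

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Let $\nu\neq0$ be invisible. For $q\in\C\setminus\N$ and $n=0,1,\ldots$ put $r_n(q)=R(q)((x+n,\infty))$, and let $F=r_1/r_0$. By Thm.~\ref{thm:known-}, $F=e^{-\Psi}$ and $r_n=r_0F^n$ on $(0,\infty)$. The second identity extends to $\C\setminus\N$. Since $|r_n(q)|\leq\|R(q)\|$ for all $n$, we get $|F(q)|\leq1$ wherever $r_0(q)\neq0$. The zeros of $r_0$ are isolated, so by (F2) the function $F$ extends to a bounded entire function. It is therefore constant, whereas $\Psi$ is strictly increasing.
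\end{proof}

\subsection{Proofs of Theorems \ref{thm:mom} and \ref{thm:two}}

For an empty start we can locate a non-polar singularity without knowing the Wiener--Hopf factors explicitly. Fix $\alpha_0>0$, and for $\alpha>\alpha_0$ put
\[
K_\alpha(q):=\int_0^\infty e^{-qt}\,\E\big(e^{-\alpha_0X_t^+}-e^{-\alpha X_t^+}\big)\,\dd t.
\]
For any two values of $\alpha$, the functions $e^{-\alpha_0y}-e^{-\alpha y}$ on $(0,\infty)$ are positive and bounded by constant multiples of each other. So all $K_\alpha$ have the same abscissa of convergence $q_*\leq0$.

This abscissa is finite. To see this, choose $0<a<a'$ with $p:=\Pb(a\leq X_1\leq a')>0$, and $M$ with $\Pb(\sup_{t\leq1}|X_t|\leq M)\geq1/2$. For $t\in[j,j+1]$ we have $ja-M\leq X_t\leq ja'+M$ with probability at least $p^j/2$. The expectation in $K_\alpha$ is therefore at least $ce^{-Ct}$ for large $t$.

\begin{lemma}\label{lem:empty}
Let $x=0$, and let $\nu\neq0$ be invisible. Then the continuation of $R$ is not meromorphic at $q_*$.
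\end{lemma}

\begin{proof}
Differentiating the logarithm of the formula in Thm.~\ref{thm:known0} gives
\[
K_\alpha(q)=\frac{\partial_qR(q,\alpha)}{R(q,\alpha)}-\frac{\partial_qR(q,\alpha_0)}{R(q,\alpha_0)}
\]
for $q>0$. By (F2), this identity extends to $\{\Re q>q_*\}\setminus\N$.

Suppose that $R$ is meromorphic at $q_*$. Let $(q-q_*)^mR_m$, with $R_m\neq0$, be the leading term of its Laurent series, and let $m(\alpha)\geq m$ be the order of $R(\cdot,\alpha)$ at $q_*$. Then $K_\alpha$ continues meromorphically to $q_*$, with at most a simple pole, and its residue is $m(\alpha)-m(\alpha_0)$. By (F1) the residue is not zero, and as $K_\alpha>0$ on $(q_*,\infty)$ it is positive. Thus $m(\alpha)>m$ for all $\alpha>\alpha_0$. This means that the Laplace transform of the finite measure $R_m$ vanishes on $(\alpha_0,\infty)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mom}]
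For $X\in\mathscr S_-$ the claim follows from Thm.~\ref{thm:neg}. In the other cases, suppose that the moments are not all equal. By Lemmas~\ref{lem:cont} and \ref{lem:mom}, $R$ is then meromorphic at every point of $(-\infty,0]$. For $x=0$ this contradicts Lemma~\ref{lem:empty}. For $X\in\mathscr S_+$, the function $h_x$ is meromorphic on $\C\setminus\Lambda$ by Thm.~\ref{thm:pos}(a), and at $0$ by \eqref{eq:hR}. This contradicts Lemma~\ref{lem:sing}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Take $\alpha_0=|\beta|$. The expectation in $K_\alpha$ is at most $\E[e^{-\alpha_0X_t};X_t>0]\leq(\E e^{\beta X_1})^t$, so $q_*<0$. If there were a non-zero invisible measure, Lemmas~\ref{lem:cont} and \ref{lem:empty} would contradict each other.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ex}}

We write the function $h_x$ of the queue with density $b_0$ in terms of a Cauchy integral, and replace the contour by a sequence of poles. This is a weighted form of Runge's method; see \cite{Gai}. The error will be so small near $0$ and $\infty$ that the new function still belongs to a queue. We use the notation
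\[
S_\theta:=\{s\neq0:|\arg s|\leq\pi/2+\theta\},\qquad \langle s\rangle:=|s|^{1/2}+|s|^{-1/2}.
\]

\begin{lemma}\label{lem:inv}
Let $0<\theta<\pi/2$ and $0<\kappa<1$. Let $F$ be continuous on $S_\theta$ and analytic in its interior, with $|F(s)|\leq K\exp(-c_1(|s|^\kappa+|s|^{-\kappa}))$ for some $c_1>0$. Then $F(s)=\int_0^\infty e^{-st}g(t)\dd t$ in $\C_+$, where
\[
|g(t)|\leq CK\exp\big(-c\,t^{\kappa/(1+\kappa)}\big),\qquad \int_0^\infty t^jg(t)\,\dd t=0\quad(j=0,1,\ldots).
\]
The constants depend only on $\theta$, $\kappa$ and $c_1$. If $F$ is real on $(0,\infty)$, then $g$ is real.
\end{lemma}

\begin{proof}
By the Paley--Wiener theorem, the representation holds with $g(t)=(2\pi i)^{-1}\int_{i\R}e^{st}F(s)\dd s$. For $t>0$ we turn the two half-axes to the boundary rays of $S_\theta$, where $|e^{st}|=e^{-|s|t\sin\theta}$. The bound then follows from $rt+r^{-\kappa}\geq t^{\kappa/(1+\kappa)}$, $r>0$. The moments vanish because $F(s)=O(s^j)$ as $s\downarrow0$, for every $j$. The last claim follows from the uniqueness of Laplace transforms.
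\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Let $\phi_0$ be the exponent of the queue with service time density $b_0$.

\step{Geometry of $\phi_0$}
A completely monotone component of $b_0$ has transform $\int(a+s)^{-1}\varrho(\dd a)$. Here $\int(1+a^{-2})\varrho(\dd a)<\infty$, because the component is bounded and has a finite mean. The Erlang components have rational transforms with negative poles. So $\phi_0$ is analytic on $\C\setminus(-\infty,0]$. On $S_{\pi/4}$ we have $|a+s|\geq c(a+|s|)$ for $a>0$. It follows that $\phi_0(s)=s-\lambda+O(1/|s|)$ as $s\to\infty$ in $S_{\pi/4}$, and that $\phi_0'$ is continuous on $S_{\pi/4}\cup\{0,\infty\}$.

On the closed right half-plane, $|\phi_0'-1|$ is at most the load, which is less than one. By compactness there is a $\theta\in(0,\pi/12]$ with
\[
\rho:=\sup_{S_{3\theta}}|\phi_0'-1|<\cos3\theta.
\]
Two points $s,s'$ of $S_{3\theta}\cup\{0\}$ can be joined within this set by a path of length at most $|s-s'|/\cos3\theta$, namely by the segment or else by the path through the origin. Hence
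\begin{equation}\label{eq:bilip}
c|s-s'|\leq|\phi_0(s)-\phi_0(s')|\leq2|s-s'|.
\end{equation}
Also $|\phi_0(s)/s-1|\leq\rho$, so that
\begin{equation}\label{eq:arg}
|\arg\phi_0(s)|\leq\pi/2+3\theta+\arcsin\rho<\pi,\qquad s\in S_{3\theta}.
\end{equation}

Let $\Omega=\phi_0(S_{2\theta})$, and let $\Gamma$ be the image under $\phi_0$ of the positively oriented boundary of $S_{3\theta}$. The interior of $\Omega$ contains every $q\neq0$ with $\Re q\geq0$, since the right inverse of $\phi_0$ maps such points into $S_0$. By \eqref{eq:bilip},
\begin{equation}\label{eq:sep}
|\zeta-q|\geq c(|\zeta|+|q|),\qquad \zeta\in\Gamma,\ q\in\Omega.
\end{equation}
In particular, $\Re\zeta\leq-c|\zeta|$ on $\Gamma$. Define $A_0$ on $\phi_0(S_{3\theta})$ by
\begin{equation}\label{eq:A0}
\frac{e^{-xq}}{q}A_0(q)=\frac{e^{-xs}}{s},\qquad q=\phi_0(s).
\end{equation}
Then $A_0$ and $1/A_0$ are bounded, and $B:=A_0-e^{-\lambda x}$ satisfies $|B(q)|\leq C/(1+|q|)$. The residue theorem, applied in the variable $s$, gives
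\begin{equation}\label{eq:cauchy}
A_0(q)=e^{-\lambda x}+\frac1{2\pi i}\int_\Gamma\frac{B(\zeta)}{\zeta-q}\,\dd\zeta,\qquad q\in\Omega.
\end{equation}

\step{Replacing the contour by poles}
With $a_m=\pi^2(m+\frac12)^2$, we use the weight
\[
G(q):=\frac1{\cosh(q^{1/2})\cosh(q^{-1/2})}=\prod_{m\geq0}\frac{a_m}{q+a_m}\cdot\frac{q}{q+1/a_m}.
\]
The function $1/G$ is analytic on $\C\setminus\{0\}$, with $|1/G(\zeta)|\leq e^{\langle\zeta\rangle}$. By \eqref{eq:arg}, $|G(q)|\leq Ce^{-c\langle q\rangle}$ on $\Omega$.

Cut both boundary rays of $S_{3\theta}$ at the radii $\ell^j$, $j\in\mathbb Z$, where $\ell>1$. Let $\Gamma_k$ be the images of the pieces, and $\zeta_k$ the images of their inner endpoints. By \eqref{eq:bilip} and \eqref{eq:sep}, we can fix $\ell$ so close to $1$ that
\[
|\zeta-\zeta_k|\leq e^{-1}|q-\zeta_k|\quad\text{and}\quad\langle\zeta\rangle\leq\tfrac32\langle\zeta_k\rangle,\qquad\zeta\in\Gamma_k,\ q\in\Omega.
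\]
The arc $\Gamma_k$ has length at most $C|\zeta_k|$. Each annulus $2^j\leq|\zeta|<2^{j+1}$ contains at most $C$ of the points $\zeta_k$.

Let $n$ be a large integer, to be fixed later, and put $n_k=n+\lceil2\langle\zeta_k\rangle\rceil$. Define
\[
r_k(q):=\frac1{2\pi i}\int_{\Gamma_k}\frac{B(\zeta)}{\zeta-q}\left[1-\frac{G(q)}{G(\zeta)}\Big(\frac{\zeta-\zeta_k}{q-\zeta_k}\Big)^{n_k}\right]\dd\zeta,\qquad A:=e^{-\lambda x}+\sum_kr_k.
\]
For $q\in\Omega$, the second term in the bracket has modulus at most $|G(q)|e^{-n-\langle\zeta_k\rangle/2}$. So the series converges locally uniformly on $\Omega$, and comparison with \eqref{eq:cauchy} gives
\begin{equation}\label{eq:err}
|A(q)-A_0(q)|\leq Ce^{-n}e^{-c\langle q\rangle},\qquad q\in\Omega,
\end{equation}
with constants that do not depend on $n$. By the symmetry of the construction, $A$ is real on $(0,\infty)$.

\step{The new queue}
The constants in this step do not depend on $n$ either. For large $n$, \eqref{eq:err} allows us to write
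\[
A(\phi_0(z))=A_0(\phi_0(z))\,e^{-D(z)},\qquad |D(z)|\leq Ce^{-n}e^{-c\langle z\rangle},\qquad z\in S_{2\theta},
\]
with $D$ analytic in the interior and real on $(0,\infty)$. Put $c_0=\frac12\sin\theta\leq\frac14$. Then $s(1+w)$ lies in the interior of $S_{2\theta}$ whenever $s\in S_\theta$ and $|w|\leq c_0$. For $s\in S_\theta$, consider the equation
\begin{equation}\label{eq:w}
\log(1+w)+xsw+D(s(1+w))=0,\qquad|w|\leq c_0.
\end{equation}
We have $|1+xs|\geq\cos\theta\geq3/4$ and $|\log(1+w)-w|\leq|w|/4$, and for large $n$ also $|D|<c_0/2$. By Rouch\'e's theorem, with comparison function $(1+xs)w$, Eqn.~\eqref{eq:w} has exactly one root $w(s)$, and this root is simple. It is therefore analytic in $s$, and real for $s>0$. The same inequalities give $|w(s)|\leq2|D(s(1+w(s)))|$.

Set $\phi(s):=\phi_0(s(1+w(s)))$. By \eqref{eq:bilip},
\[
|\phi(s)-\phi_0(s)|\leq Ce^{-n}e^{-c\langle s\rangle},\qquad s\in S_\theta.
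\]
By Lemma~\ref{lem:inv} with $\kappa=1/2$, the function $(\phi-\phi_0)/\lambda$ is the Laplace transform of a real function $g_0$. All moments of $g_0$ vanish, and $|g_0(y)|\leq Ce^{-n}\exp(-cy^{1/3})$. Since $b_0(y)\geq c\exp(-y^{1/4})$, we can now fix $n$ so large that $b:=b_0+g_0$ satisfies \eqref{eq:close}.

Thus $b$ is a probability density with the moments of $b_0$, and $\phi$ is the exponent of the corresponding stable M/G/1 queue. For $s>0$ and $q=\phi(s)$, Eqns.~\eqref{eq:A0} and \eqref{eq:w} give $e^{-xq}A(q)/q=e^{-xs}/s$. So for this queue
\begin{equation}\label{eq:hA}
h_x(q)=e^{-xq}A(q)/q
\end{equation}
for $q>0$, and hence for all $q\neq0$ with $\Re q\geq0$.

\step{Removing the poles}
List the poles of $G$ together with the points $\zeta_k$, each $\zeta_k$ repeated $n_k$ times. All listed points satisfy $\Re\zeta\leq-c|\zeta|$, and at most $C2^{|j|/2}$ of them lie in the annulus $2^j\leq|\zeta|<2^{j+1}$. They therefore satisfy the Blaschke condition in $\C_-$. Let $\Theta$ be their Blaschke product, which is meromorphic on $\C\setminus\{0\}$. The product formula for $G$ shows that $|\Theta(q)G(q)|\leq|G(-q)|\leq1$ in $\C_-$.

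The bracket in the definition of $r_k$ vanishes at $\zeta=q$, so $(q-\zeta_k)^{n_k}r_k(q)/G(q)$ is analytic on $\C\setminus\{0\}$. Hence $\Theta r_k$ is analytic on the closed left half-plane without the origin. It is bounded there, because $\Theta G$ is bounded and $\Gamma_k$ stays away from $0$ and $\infty$. On $i\R\setminus\{0\}\subset\Omega$ the bracket is uniformly bounded, and \eqref{eq:sep} gives
\[
\Big|\frac{q}{1-q}\Theta(q)r_k(q)\Big|\leq C\,\frac{|q|}{|1-q|}\cdot\frac{|\zeta_k|}{(1+|\zeta_k|)(|\zeta_k|+|q|)}\leq C\min\{|\zeta_k|,|\zeta_k|^{-1}\}.
\]
By the maximum principle for bounded functions, the last bound holds throughout $\C_-$, and it is summable in $k$. We conclude that
\begin{equation}\label{eq:bdd}
\frac{q}{1-q}\,\Theta(q)A(q),\quad q\in i\R\setminus\{0\},\quad\text{extends to a bounded analytic function on }\C_-.
\end{equation}

\step{The epochs}
Given $\gamma<1/2$, choose $\kappa\in(1/2,1)$ with $\kappa/(1+\kappa)>\gamma$. Choose $\theta'>0$ so small that $\kappa(\pi/2+\theta')<\pi/2$, and that $|q+\bar\zeta|\geq c(|q|+|\zeta|)$ whenever $-q\in S_{\theta'}$ and $\zeta$ is a zero of $\Theta$. For such $q$,
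\[
\log|\Theta(q)|=\frac12\sum_\zeta\log\Big(1-\frac{4\Re q\,\Re\zeta}{|q+\bar\zeta|^2}\Big)\leq C\sum_{j\in\mathbb Z}2^{|j|/2}\min\Big\{\frac{|q|}{2^j},\frac{2^j}{|q|}\Big\}\leq C\langle q\rangle.
\]
As $\kappa>1/2$, Lemma~\ref{lem:inv} applies to $\Theta(-s)\exp(-s^\kappa-s^{-\kappa})$ on $S_{\theta'}$. It yields a function $g\neq0$ on $[0,\infty)$ with
\[
\hat g(q)=\Theta(q)\,e^{-(-q)^\kappa-(-q)^{-\kappa}},\qquad \int_0^\infty g(t)\,\dd t=0,\qquad|g(t)|\leq C\exp\big(-c\,t^{\kappa/(1+\kappa)}\big).
\]
For $t_0\geq x$, let $\nu$ have the density $g(t-t_0)$ on $(t_0,\infty)$. By \eqref{eq:hA}, on the imaginary axis
\[
\hat\nu(q)h_x(q)=e^{(t_0-x)q}\cdot\frac{1-q}{q^2}\,e^{-(-q)^\kappa-(-q)^{-\kappa}}\cdot\frac{q}{1-q}\,\Theta(q)A(q).
\]
All three factors extend to bounded analytic functions on $\C_-$, the last one by \eqref{eq:bdd}. By Lemma~\ref{lem:suff}, $\nu$ is invisible. Passing to the real or the imaginary part, we may assume that $\nu$ is real and non-zero.

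Finally, let $T$ have a density that is at least $\exp(-t^\gamma)$ on $(t_0,\infty)$, with $t_0\geq x$. The density of $\nu$ is bounded in modulus by a constant multiple of the density of $T$. So for all real $u$ close to zero, $\Pb(T\in\cdot\,)+u\nu$ is a probability law. These laws are distinct, and they all produce the same workload distribution.
\end{proof}

\section{Conclusion and Discussion}\label{sec:concl}

For spectrally one-sided input we have determined when the law of $\Q_T$ identifies the law of $T$ for all epochs. Information can be lost only when the jumps are upward and heavy-tailed and the queue is not overloaded, and then only at one initial level. Inspections from two different initial levels, with the same delay distribution, therefore always suffice. At an ambiguous level, moment-determinate epochs are still identified. The exceptional queues are dense among the stable M/G/1 queues, and so are the queues with phase-type service times, which have no ambiguous level. The question thus cannot be settled by approximating the service times.

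Some questions remain open. For two-sided input our results concern the empty start only, and we do not know whether Thm.~\ref{thm:mom} holds there for $x>0$. The proof of that theorem uses $\E T^2<\infty$ to exclude $\E T'=\infty$, and we have not decided whether $\E T<\infty$ is enough. Finally, we have studied identifiability but not estimation. It would be of interest to find the analogues, for the workload, of the minimax rates in \cite{BS}.

\begin{thebibliography}{99}\small

\bibitem{BS} D. Belomestny and J. Schoenmakers (2014). Statistical Skorohod embedding problem and its generalizations. arXiv:1407.0873.

\bibitem{Ber} J. Bertoin (1996). \textit{L\'evy Processes}. Cambridge University Press.

\bibitem{CD} L. Chaumont and R. Doney (2020). On distributions determined by their upward, space--time Wiener--Hopf factor. \textit{J. Theoret. Probab.} 33.

\bibitem{CHO} A. M. G. Cox, D. Hobson and J. Ob{\l}\'oj (2009). Time-homogeneous diffusions with a given marginal at a random time. arXiv:0912.1719.

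\bibitem{DM} K. D\k{e}bicki and M. Mandjes (2015). \textit{Queues and L\'evy Fluctuation Theory}. Springer.

\bibitem{Dom} Y. Domar (1975). On the analytic transform of bounded linear functionals on certain Banach algebras. \textit{Studia Math.} 53.

\bibitem{DSS} R. G. Douglas, H. S. Shapiro and A. L. Shields (1970). Cyclic vectors and invariant subspaces for the backward shift operator. \textit{Ann. Inst. Fourier} 20.

\bibitem{Gai} D. Gaier (1987). \textit{Lectures on Complex Approximation}. Birkh\"auser.

\bibitem{Gar} J. B. Garnett (1981). \textit{Bounded Analytic Functions}. Academic Press.

\bibitem{KBM} O. Kella, O. Boxma and M. Mandjes (2006). A L\'evy process reflected at a Poisson age process. \textit{J. Appl. Probab.} 43.

\bibitem{Kwa} M. Kwa\'snicki (2020). Random walks are determined by their trace on the positive half-line. \textit{Ann. H. Lebesgue} 3.

\bibitem{LO} Yu. V. Linnik and I. V. Ostrovskii (1977). \textit{Decomposition of Random Variables and Vectors}. American Mathematical Society.

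\bibitem{Pis} M. R. Pistorius (2004). On exit and ergodicity of the spectrally one-sided L\'evy process reflected at its infimum. \textit{J. Theoret. Probab.} 17.

\bibitem{RBM} L. Ravner, O. Boxma and M. Mandjes (2019). Estimating the input of a L\'evy-driven queue by Poisson sampling of the workload process. \textit{Bernoulli} 25.

\bibitem{SBM} N. Starreveld, R. Bekker and M. Mandjes (2015). Transient analysis of one-sided L\'evy-driven queues. arXiv:1503.04984.

\bibitem{Tei} H. Teicher (1961). Identifiability of mixtures. \textit{Ann. Math. Statist.} 32.

\bibitem{Wid} D. V. Widder (1941). \textit{The Laplace Transform}. Princeton University Press.

\end{thebibliography}

\end{document}
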